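# A short proof of the optimality conditions for optimization with multivariate robust stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the optimality conditions of Chen, Mei and Liu for convex problems with multivariate robust second-order stochastic dominance constraints. The setting is theirs: a monotone min-biaffine scalarization, a compact set of scalarization vectors and thresholds, a convex, closed and bounded set of probability densities and, for necessity, a Slater-type condition. We perturb each affine piece of the constraint separately and take one subgradient of the optimal value. Since a worst-case expectation commutes with adding constants, this subgradient has a density, and all the multipliers are read off from it. No chain rule, interchange of subdifferential and integral, or measurable selection theorem is used. We also give a short argument for their qualitative stability theorem, for continuous data on compact sets and strictly feasible moment conditions.

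**Keywords** Stochastic dominance · Distributional robustness · Optimality conditions · Perturbation function · Semi-infinite optimization

**Mathematics Subject Classification** 90C15 · 90C34 · 90C46

## 1 Introduction

A stochastic dominance constraint requires a random outcome to be preferable to a benchmark for a whole class of decision makers. Dentcheva and Ruszczyński introduced such constraints into optimization in [1]. They treated random vectors by linear scalarization in [2], and ambiguous probability measures in [3]. Noyan and Rudolf [4] later proposed the wider class of min-biaffine scalarization functions.

Chen, Mei and Liu [5] combined these extensions. Their main result, Theorem 4.1 of [5], gives necessary and sufficient optimality conditions in the convex case. The multipliers are a subgradient of the objective, a measure on the constraint indices, and, for each index, a worst-case probability measure and a random slope.

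The proof in [5] extends that of the univariate result in [3], and finds these objects in stages. The measure comes from a Lagrange multiplier theorem. The subdifferential of the Lagrangian is moved inside the integral by a theorem of Strassen type [6]. Each constraint is then subdifferentiated by a chain rule for risk functionals [7]. The closure in that rule is removed by weak* compactness, a case analysis and a vector Radon–Nikodým theorem. More recently, Dentcheva and Ruszczyński [8] gave a simpler proof of the chain rule and derived Strassen's theorem from a calculus of $\mathcal L_p$-valued convex operators. Their results can shorten the individual stages, but the stages remain.

We prove the same theorem without computing the subdifferential of any constraint. Firstly, we write the constraint as membership of a convex cone, with one coordinate for each affine piece, so that a single linear functional carries all the constraint multipliers. Secondly, we observe that subtracting from any function its own worst-case expectation puts it in the cone. This one step bounds the functional in an $\mathcal L_p$ norm, so it has a density. Finally, one chain of inequalities from $0$ to $0$ shows that the density consists of worst-case measures and active slopes.

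The ingredients have well-known origins. Obtaining multipliers from a perturbation function is Rockafellar's method [9]. Subtracting the risk of a position to make it acceptable is basic to coherent risk measures [10]. Extending a dominated functional to a Lebesgue space and then localizing follows the pattern of Strassen's argument [6]; we carry out in full the elementary instance that we need. Our contribution is the choice of perturbations and the resulting direct route to the multipliers, which we have not seen elsewhere.

Section 2 fixes the setting and lists the textbook facts we use. Section 3 represents the functionals that are nonpositive on the cone, and Section 4 proves the optimality conditions. Section 5, which is independent of that proof, treats the stability theorem of [5]. Section 6 concludes.

## 2 Preliminaries

Let $(\Omega,\mathcal F,P_0)$ be a probability space, $p\in[1,\infty)$ and $1/p+1/q=1$. We write $\mathbb E$ for expectation under $P_0$. The space $\mathcal L_p^m=\mathcal L_p(\Omega,\mathcal F,P_0;\mathbb R^m)$ has the norm $(\sum_i\mathbb E|X_i|^p)^{1/p}$. Inequalities between random vectors are componentwise and almost sure. As in [5], $\mathcal L_p$ is taken to be separable; Remark 3.1 removes this restriction.

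Besides routine integration theory and the Hahn–Banach extension and separation theorems, we use three facts.

- **(F1)** A convex extended-real-valued function on a normed space, finite at a point and bounded above near it, has a continuous subgradient there [11, Chap. I].
- **(F2)** A positive linear functional on the continuous functions on a compact metric space is integration against a finite nonnegative Borel measure [12, Thm. 2.14].
- **(F3)** For a finite measure, the dual of $\mathcal L_p$ is $\mathcal L_q$ [12, Thm. 6.16].

The constraints are indexed by $k=(c,\eta)$ in a nonempty compact set $K\subset\mathbb R^m\times\mathbb R$, which is the set graph $\mathcal M$ of [5]. The min-biaffine scalarization function is
$$\theta(c,x)=\min_{1\le t\le T}\{a_t(c)^\top x+b_t(c)\},$$
where $a_t$ and $b_t$ are affine in $c$.

**Assumption 2.1** For every $(c,\eta)\in K$, the function $\theta(c,\cdot)$ is nondecreasing.

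This forces $a_t(c)\ge0$. Indeed, $\theta(c,0)\le\theta(c,se_i)\le s[a_t(c)]_i+b_t(c)$ for all $s>0$, where $e_i$ is the $i$th unit vector.

Put $a_0=0$, $\gamma_0=0$ and $\gamma_t(k,x)=\eta-a_t(c)^\top x-b_t(c)$ for $t\ge1$. Then
$$(\eta-\theta(c,x))_+=\max_{0\le t\le T}\gamma_t(k,x).$$
An index attaining this maximum is called *active* at $(k,x)$. The multifunction defined by cases in formula (9) of [5] is
$$D_k(X,\omega)=\operatorname{conv}\{-a_t(c): t\text{ is active at }(k,X(\omega))\}.$$

**Assumption 2.2** The ambiguity set $\mathcal Q$ is a nonempty set of probability measures, identified with their $P_0$-densities. It is convex, weakly* closed and bounded in $\mathcal L_q$, with bound $B$.

By Hölder's inequality, $\sigma(V)=\sup_{P\in\mathcal Q}\mathbb E_P[V]$ is $B$-Lipschitz on $\mathcal L_p$. It is also sublinear and nondecreasing, and $\sigma(V+s)=\sigma(V)+s$ for $s\in\mathbb R$. Separation in the weak* topology gives
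$$\mathcal Q=\{d\in\mathcal L_q:\ \mathbb E[dV]\le\sigma(V)\ \text{ for all }V\in\mathcal L_p\}.\tag{1}$$
The subgradients of a sublinear function at a point are its linear minorants that are exact there. Hence $\partial\sigma(V)=\{P\in\mathcal Q:\mathbb E_P[V]=\sigma(V)\}$, and this set is nonempty by (F1).

For $p>1$, weak* closedness of the convex set $\mathcal Q$ is the same as norm closedness. For $p=1$ it costs nothing, since passing to the weak* closure does not change $\sigma$ or $\partial\sigma$.

Given a benchmark $Y\in\mathcal L_p^m$, define for $X\in\mathcal L_p^m$
$$\psi_k(X)=(\eta-\theta(c,X))_+-(\eta-\theta(c,Y))_+,$$
$$\rho_k(X)=\sigma(\psi_k(X)),\qquad \mathcal A_k(X)=\partial\sigma(\psi_k(X)).$$
Robust second-order dominance of $X$ over $Y$, restricted to $K$, means that $\rho_k(X)\le0$ for all $k\in K$.

## 3 The cone of robust stochastic dominance

For $W=(W_0,\dots,W_T)\in\mathcal L_p^{T+1}$ let $\tau(W)=\sigma(\max_tW_t)$. Like $\sigma$, the functional $\tau$ is sublinear, nondecreasing and $B$-Lipschitz. With $\mathbf 1=(1,\dots,1)$, it satisfies $\tau(W+s\mathbf 1)=\tau(W)+s$.

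Let $\mathcal E$ be the space of jointly measurable functions $u:K\times\Omega\to\mathbb R^{T+1}$ for which $k\mapsto u_k:=u(k,\cdot)$ is continuous into $\mathcal L_p^{T+1}$. We give it the norm $\|u\|=\max_k\|u_k\|_p$, identifying functions at distance zero. The set
$$\mathcal N=\{u\in\mathcal E:\ \tau(u_k)\le0\ \text{ for all }k\in K\}$$
is a convex cone, and decreasing one of its elements keeps it in the cone.

**Lemma 3.1** *Let Assumption 2.2 hold, and let $\Lambda$ be a linear functional on $\mathcal E$ with $\Lambda\le0$ on $\mathcal N$. Then there are a finite nonnegative Borel measure $\nu$ on $K$ and $w\in\mathcal L_q(\nu\otimes P_0;\mathbb R^{T+1})$ such that*
$$\Lambda(u)=\int_K\mathbb E[w_k^\top u_k]\,d\nu,\qquad u\in\mathcal E.\tag{2}$$
*Moreover, $w_k\ge0$ and $d_k:=\sum_tw_{k,t}\in\mathcal Q$ for $\nu$-almost every $k$.*

*Proof* If $g\in C(K)$ is nonnegative, then $-g\mathbf 1\in\mathcal N$. So $g\mapsto\Lambda(g\mathbf 1)$ is positive, and (F2) gives $\nu$ with $\Lambda(g\mathbf 1)=\int_Kg\,d\nu$.

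For any $u\in\mathcal E$, the function $g(k)=\tau(u_k)$ is continuous and $u-g\mathbf 1\in\mathcal N$. Therefore
$$\Lambda(u)\le\int_K\tau(u_k)\,d\nu.\tag{3}$$
The right-hand side is at most $B\int_K\|u_k\|_p\,d\nu$. Applying this to $\pm u$ and using Hölder's inequality, we see that $\Lambda$ is bounded for the norm of $\mathcal L_p(\nu\otimes P_0;\mathbb R^{T+1})$. Extend it to that space by the Hahn–Banach theorem. Then (F3) gives (2), and $w_k\in\mathcal L_q^{T+1}$ for almost every $k$ by Fubini's theorem.

Fix $W\in\mathcal L_p^{T+1}$ and take $u_k=g(k)W$ in (2) and (3), with $g\ge0$ continuous. As $g$ is arbitrary,
$$\mathbb E[w_k^\top W]\le\tau(W)\tag{4}$$
for almost every $k$. Both sides are continuous in $W$. Letting $W$ run through a countable dense set, we obtain one null set outside which (4) holds for all $W$. For such $k$, the choices $W\le0$ give $w_k\ge0$, and the choices $W=V\mathbf 1$ give $d_k\in\mathcal Q$ by (1). □

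**Remark 3.1** Separability serves only to make the null set in (4) independent of $W$, and it can be dropped. The function $w$ is measurable for $\mathcal B(K)\otimes\mathcal F_0$ with some countably generated $\mathcal F_0\subset\mathcal F$. So almost all $w_k$ lie in the separable space $\mathcal L_1(\Omega,\mathcal F_0,P_0;\mathbb R^{T+1})$. In that space, the sets $\{f:\mathbb E[f^\top W]>\tau(W)\}$ with $W$ bounded are open, and by Lindelöf's theorem countably many of them cover their union. Hence, outside one null set, (4) holds for all bounded $W$, and then for all $W$ by density.

## 4 Optimality conditions for the dominance constrained problem

Let $Z_0$ be a nonempty convex subset of a Banach space $\mathcal X$. Given $G:\mathcal X\to\mathcal L_p^m$, $H:\mathcal X\to\mathcal L_p$ and $\phi:\mathcal L_p\to\mathbb R$, problem (14)–(15) of [5] is
$$\min_{z\in Z_0}\ \phi(H(z))\quad\text{s.t.}\quad\rho_k(G(z))\le0,\quad k\in K.\tag{5}$$

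**Assumption 4.1** The mappings $G$ and $H$ are concave for the almost sure componentwise order. The functional $\phi$ is continuous, convex and nonincreasing.

Closedness of $Z_0$ and continuity of $G$ and $H$, which [5] also assumes, are not needed.

**Definition 4.1** The *uniform dominance condition* holds if there are $\tilde z\in Z_0$ and $\delta>0$ with $\rho_k(G(\tilde z))\le-\delta$ for all $k\in K$.

Integrals over $K$ below are taken with respect to the completed measure.

**Theorem 4.1** ([5, Thm. 4.1]) *Let Assumptions 2.1, 2.2 and 4.1 hold.*

*(i) Suppose that the uniform dominance condition holds and that $\hat z$ solves (5). Then there are*

- *a subgradient $\hat S\in\partial\phi(H(\hat z))$,*
- *a finite nonnegative Borel measure $\hat\nu$ on $K$,*
- *measures $P_k\in\mathcal A_k(G(\hat z))$, $k\in K$,*
- *a jointly measurable selection $\lambda_k(\omega)\in D_k(G(\hat z),\omega)$,*

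*such that $\hat z$ solves*
$$\min_{z\in Z_0}\Big\{\mathbb E[\hat SH(z)]+\int_K\mathbb E_{P_k}[\lambda_k^\top G(z)]\,d\hat\nu\Big\}\tag{6}$$
*and*
$$\int_K\mathbb E_{P_k}\big[(\eta-\theta(c,G(\hat z)))_+\big]\,d\hat\nu=\int_K\mathbb E_{P_k}\big[(\eta-\theta(c,Y))_+\big]\,d\hat\nu.\tag{7}$$

*(ii) Conversely, let $\hat z$ be feasible for (5). Suppose that $\hat z$ solves (6) and satisfies (7) for some $\hat S\in\partial\phi(H(\hat z))$, $\hat\nu\ge0$, $P_k\in\mathcal A_k(G(\hat z))$ and $\lambda_k(\omega)\in D_k(G(\hat z),\omega)$ for which these integrals are defined. Then $\hat z$ solves (5).*

*Proof* Write $\hat G=G(\hat z)$, $\hat H=H(\hat z)$ and $\hat\psi_k=\psi_k(\hat G)$.

(i) Collect the affine pieces of the constraint in the vector $\ell(z)$ with components
$$\ell_{k,t}(z)=\gamma_t(k,G(z))-(\eta-\theta(c,Y))_+,\qquad t=0,\dots,T.$$
These are jointly measurable, continuous in $k$, and bounded by a constant multiple of $1+|G(z)|+|Y|$. So $\ell(z)\in\mathcal E$ by dominated convergence. Since $\max_t\ell_{k,t}(z)=\psi_k(G(z))$, the constraint of (5) says that $\ell(z)\in\mathcal N$. Since $a_t(c)\ge0$ and $G$ is concave, $\ell$ is convex in $z$.

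*Step 1: one subgradient.* On $\mathcal L_p\times\mathcal E$ define
$$\Phi(V,u)=\inf\{\phi(H(z)+V):\ z\in Z_0,\ \ell(z)+u\in\mathcal N\}.$$
The objective and the constraint are jointly convex in $(z,V,u)$, so $\Phi$ is convex. We have $\Phi(0,0)=\phi(\hat H)$. For $\|u\|\le\delta/B$ we have $\Phi(V,u)\le\phi(H(\tilde z)+V)$, so $\Phi$ is bounded above near the origin. By (F1) and (F3), it has a subgradient $(\hat S,\Lambda)\in\mathcal L_q\times\mathcal E^*$ there. Thus, whenever $z\in Z_0$ and $\ell(z)+u\in\mathcal N$,
$$\phi(H(z)+V)\ge\phi(\hat H)+\mathbb E[\hat SV]+\Lambda(u).$$
We make three substitutions in this inequality.

- Taking $z=\hat z$ and $u=0$ gives $\hat S\in\partial\phi(\hat H)$.
- Taking $z=\hat z$, $V=0$ and $u\in\mathcal N$ gives $\Lambda\le0$ on $\mathcal N$.
- Taking $V=\hat H-H(z)$ and $u=-\ell(z)$ gives
$$\mathbb E[\hat S(H(z)-\hat H)]+\Lambda(\ell(z))\ge0,\qquad z\in Z_0.\tag{8}$$

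*Step 2: reading off the multipliers.* Let $\hat\nu$, $w$ and $d$ be given by Lemma 3.1. Use in turn (8) at $\hat z$, the sign of $w$, the inclusion $d_k\in\mathcal Q$ and the feasibility of $\hat z$:
$$0\le\Lambda(\ell(\hat z))=\int_K\mathbb E[w_k^\top\ell_k(\hat z)]\,d\hat\nu\le\int_K\mathbb E[d_k\hat\psi_k]\,d\hat\nu\le\int_K\sigma(\hat\psi_k)\,d\hat\nu\le0.\tag{9}$$
So every term in (9) is zero.

Equality in the third inequality shows that $P_k:=d_kP_0$ belongs to $\mathcal A_k(\hat G)$ for almost every $k$. On the remaining null set, let $P_k$ be any element of $\mathcal A_k(\hat G)$. The identity $\int_K\mathbb E[d_k\hat\psi_k]\,d\hat\nu=0$ is then (7).

Equality in the second inequality shows that, almost everywhere, $w_{k,t}(\omega)=0$ unless $t$ is active at $(k,\hat G(\omega))$. After changing $w$ on a null set, this and $w\ge0$ hold everywhere. Define
$$\lambda_k=-\sum_{t=0}^T\frac{w_{k,t}}{d_k}\,a_t(c)\qquad\text{where }d_k>0.$$
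Where $d_k=0$, put $\lambda_k=-a_t(c)$ for the smallest active $t$. Then $\lambda$ is jointly measurable, $\lambda_k(\omega)\in D_k(\hat G,\omega)$, and $d_k\lambda_k=-\sum_tw_{k,t}a_t(c)$.

Finally, $\ell_{k,t}(z)-\ell_{k,t}(\hat z)=-a_t(c)^\top(G(z)-\hat G)$, so (2) gives
$$\Lambda(\ell(z))=\Lambda(\ell(z)-\ell(\hat z))=\int_K\mathbb E_{P_k}[\lambda_k^\top(G(z)-\hat G)]\,d\hat\nu.$$
Hence (8) states that $\hat z$ solves (6).

(ii) Let $z$ be feasible. Each active slope, and so each convex combination $\lambda_k$ of them, satisfies $\lambda_k^\top(G(z)-\hat G)\le\psi_k(G(z))-\hat\psi_k$. Also $\mathbb E_{P_k}[\psi_k(G(z))]\le\rho_k(G(z))\le0$. Together with (6) and (7), this gives
$$\begin{aligned}\phi(H(z))-\phi(\hat H)&\ge\mathbb E[\hat S(H(z)-\hat H)]\\&\ge-\int_K\mathbb E_{P_k}[\lambda_k^\top(G(z)-\hat G)]\,d\hat\nu\ \ge\ \int_K\mathbb E_{P_k}[\hat\psi_k]\,d\hat\nu=0.\qquad\square\end{aligned}$$

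**Remark 4.1** In [5], monotonicity of $\theta(c,\cdot)$ is stated for $c$ in a set $C$, and is then used for $c$ in its normalized conical hull $\tilde C$, where $K\subset\tilde C\times\mathbb R$. Assumption 2.1 states it where it is used, and this reading is necessary. Take deterministic data with $C=\{2\}$, $\theta(c,x)=(c-1)x$, $K=\{(0,0)\}$, $Y=1$, $G(z)=2-z^2$, $H(z)=-z$, $\phi(V)=-V$ and $Z_0=[0,2]$. Then $\hat z=1$, but it never minimizes the objective $z+\hat\nu(K)(2-z^2)$ of (6).

## 5 Discretization and stability analysis

The other theorem of [5] is stated there with a reference to [13] in place of a proof. It follows from the familiar device of mixing with a strictly feasible measure and moving mass to the nearest sample point (compare [13, 14]).

In this section, $Z_0\subset\mathbb R^n$ and $\Xi\subset\mathbb R^l$ are compact. The functions $G(z,\xi)$, $Y(\xi)$, the vector function $f(\xi)$ and $J=\phi\circ H$ are continuous. For $J$ this is automatic under Assumption 4.1 with $\mathcal X=\mathbb R^n$, since $J$ is then finite and convex. Put
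$$h(z,k,\xi)=(\eta-\theta(c,G(z,\xi)))_+-(\eta-\theta(c,Y(\xi)))_+.$$

The set $\mathcal Q$ now consists of all Borel probability measures on $\Xi$ with $\mathbb E_P[f]\le0$, and Assumption 2.2 is not imposed. Let $\mathcal Q_N$ consist of those supported on the first $N$ points of a sequence $(\xi_i)$ in $\Xi$. Define
$$F=\{z\in Z_0:\ \mathbb E_P[h(z,k,\cdot)]\le0\ \text{ for all }k\in K,\ P\in\mathcal Q\}.$$
Let $\vartheta$ and $S$ be the minimum and the set of minimizers of $J$ on $F$. Define $F_N$, $\vartheta_N$ and $S_N$ in the same way from $\mathcal Q_N$.

**Theorem 5.1** ([5, Thm. 5.1]) *In this setting, suppose that $(\xi_i)$ is dense in $\Xi$, that $\mathbb E_{P^*}[f]<0$ for some probability measure $P^*$, and that $F\ne\emptyset$. Then $F_N\to F$ in the Hausdorff distance, $\vartheta_N\to\vartheta$, and $\sup_{z\in S_N}\operatorname{dist}(z,S)\to0$.*

*Proof* The sets $F_N$ are compact, decrease with $N$ and contain $F$. We claim that their intersection is $F$.

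Take $z\in\bigcap_NF_N$ and $P\in\mathcal Q$, and put $P_s=(1-s)P+sP^*$ for $s\in(0,1)$. Let $\pi_N(\xi)$ be the first of $\xi_1,\dots,\xi_N$ nearest to $\xi$, so that $\pi_N(\xi)\to\xi$. By dominated convergence, $\mathbb E_{P_s}[f\circ\pi_N]<0$ for large $N$. The image of $P_s$ under $\pi_N$ then lies in $\mathcal Q_N$, so $\mathbb E_{P_s}[h(z,k,\pi_N(\cdot))]\le0$ for all $k$. Letting $N\to\infty$ and then $s\to0$ proves the claim.

Thus every cluster point of a sequence $z_N\in F_N$ lies in $F$, and compactness gives the first assertion. If $z_N\in S_N$, then $J(z_N)=\vartheta_N\le\vartheta$, so every cluster point lies in $S$. Compactness and the continuity of $J$ give the other two assertions. □

## 6 Conclusion

We obtained the optimality conditions of [5], under their convexity and Slater-type hypotheses, from one subgradient of a perturbation function. Inequality (3) turns that subgradient into a measure and a density, and the chain (9) identifies the density with worst-case measures and active slopes. The argument relies on the ambiguity set being bounded in $\mathcal L_q$. It does not give multipliers for ambiguity sets without a dominating measure, for which a different representation would be needed.
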